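\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\ZCal}{\mathcal{Z}}
\newcommand{\CCal}{\mathcal{C}}
\newcommand{\NCal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\avg}{avg}

\title{\bf The Gradient Complexity of Monotone\\ Bayesian Regression Games}
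\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian regression game, a learner faces an adversary whose type is known only through a prior. Guo, Jordan and Lin described the equilibria by an infinite-dimensional variational inequality (VI). For strictly monotone games they proved that an algorithm using exact expectations converges strongly, without a rate. We determine the number of gradient evaluations that the problem requires. Let the game be monotone with $L$-Lipschitz gradients on a domain of diameter $D$, let the prior have $K\le\infty$ types, and put $\kappa=LD/\epsilon$. The worst-case cost of reaching residual $\epsilon$ is
\[
\Theta\big(\kappa\cdot\min\{K,\kappa^2\}^{3/4}\big),
\]
with no logarithmic factors. First, we give an algorithm with cost $O(\kappa^{5/2})$ that only samples the prior. Second, we give an algorithm with cost $O(K^{3/4}\kappa)$ when $K\le\kappa^2$. Direct use of the best general VI methods costs $\tilde O(\kappa^3)$ and $O(K\kappa)$, respectively. Third, we prove a matching lower bound for all randomized algorithms.
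\end{abstract}

\section{Introduction}
A model that is deployed against an adversary must anticipate manipulated inputs, although its designer rarely knows what the adversary stands to gain. Bayesian regression games~\citep{Grosshans} express this uncertainty in the framework of \citet{Harsanyi}. The adversary has a private type that weights its losses, and the learner knows the distribution of this type. The learner's strategy is a vector. The adversary's strategy is a function of the type, which makes equilibrium computation an infinite-dimensional problem.

\citet{Guo} treated this problem as a variational inequality (VI) in a Hilbert space. Their main convergence theorem (Theorem~3.2 there) says that a reflected gradient method converges strongly if the game is smooth and strictly monotone. The theorem gives no rate, and every step takes an exact expectation and updates a whole function. For finite priors and strongly monotone games, their Theorem~4.2 gives a squared error of $O(1/t)$.

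Monotone VIs are now much better understood. In terms of the inverse relative accuracy $\kappa$, the optimal cost is of order $\kappa$ with exact operator evaluations, $K+\sqrt K\kappa$ for a sum of $K$ operators, and $\kappa^2$, up to logarithms, with a stochastic oracle. The last two bounds do not carry over to Bayesian games, because each type owns a separate variable and a gradient at one type updates only that variable. This leaves two questions. \textit{Can an equilibrium be computed faster than by updating every type at every step? How does the optimal cost depend on the number of types?}

\paragraph{Contributions.} We settle both questions, under assumptions weaker than those of \citet[Theorem~3.2]{Guo}. First, for an arbitrary prior, we reach residual $\epsilon$ with $O(\kappa^2)$ samples and $O(\kappa^{5/2})$ gradients. As a consequence, strong convergence holds almost surely, without strict monotonicity and without exact expectations. Second, for a prior with $K$ atoms we use $O(K\sqrt\kappa+K^{3/4}\kappa)$ gradients, and convergence is linear under strong monotonicity. Third, we show that the better of the two bounds is optimal for every $K$. In particular, the rates $\sqrt K\kappa$ and $\kappa^2$ are unattainable for Bayesian regression games. Table~\ref{tab} gives the comparison.

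\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
& $K\le\kappa^2$ atoms & arbitrary prior\\
\midrule
\citet[Theorem~3.2]{Guo} & no rate & no rate\\
Accelerated methods~\citep{CaiZheng} & $O(K\kappa)$ & --\\
Finite-sum methods~\citep{Zhou} & $O(K\kappa)$ & --\\
Stochastic methods~\citep{Ji} & $\tilde O(K\kappa)$ & $\tilde O(\kappa^3)$\\
\midrule
This paper, upper and lower bounds & $\Theta(K^{3/4}\kappa)$ & $\Theta(\kappa^{5/2})$\\
\bottomrule
\end{tabular}
\caption{Gradient evaluations needed for residual $\epsilon$, with $\kappa=LD/\epsilon$. The three middle rows are our specializations of general VI results; see Section~\ref{sec:related}.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:prelim} defines the game and the oracle and states the main theorem. Sections~\ref{sec:general} and~\ref{sec:finite} give the algorithms for arbitrary and finite priors. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} lists open problems. The proofs are in the appendix.

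\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\avg_k=\frac1K\sum_{k=1}^K$. Matrices carry the Frobenius norm. For a closed convex set $\ZCal$, the symbols $P_\ZCal$, $\NCal_\ZCal$ and $D_\ZCal$ denote its projection, normal cone and diameter. A \emph{solution} for an operator $S$ on $\ZCal$ is a point $z$ with $0\in Sz+\NCal_\ZCal(z)$. The map $z\mapsto z-\bar z$ is written $I-\bar z$. For a random vector $\xi$ we put $\rms{\xi}=(\EE\|\xi\|^2)^{1/2}$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms.

\subsection{Related Work}\label{sec:related}

\paragraph{Bayesian games.} The VI description of Bayesian equilibria is due to \citet{Ui} and was adapted to regression games by \citet{Guo}. The resulting problem is a two-stage stochastic VI~\citep{RW}. Such problems have been approached by progressive hedging~\citep{RS}, by sample averages~\citep{CSS} and, for linear complementarity problems, by stochastic approximation~\citep{CLYZ}. We know of no matching bounds in this literature on the total number of gradients.

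\paragraph{Complexity of monotone VIs.} Accelerated methods use $O(\kappa)$ evaluations of the full operator~\citep{CaiZheng}, and here one evaluation costs $K$ gradients. For finite sums, \citet{Zhou} sharpened the result of \citet{CAD} to $O(K+\sqrt KL'D/\epsilon)$, where $L'$ is a mean-square Lipschitz constant. When a Bayesian game is split by types, $L'$ can be of order $\sqrt KL$, which again gives $O(K\kappa)$. Stochastic methods need $\tilde O(\kappa^2)$ samples~\citep{ChenLuo,Alacaoglu,Ji,LeeKim}, and mini-batching reduces the number of iterations to $\tilde O(\kappa)$. For a general prior, the adversary's current action at a fresh type must then be found by replaying the earlier iterations, for a total of $\tilde O(\kappa^3)$ gradients.

Our algorithms borrow several tools. Accumulative regularization goes back to \citet{AllenZhu} and was developed by \citet{LOZ}, \citet{ChenLuo} and \citet{Ji}. \citet{Zhou} combines it with a centered stochastic iteration, carries an operator estimate between stages, treats the error of that estimate as a constant shift, and switches solvers at strength $L/\sqrt K$. We use all of these devices. We also use the proximal extragradient step of \citet{SS}. Our addition is to replace the adversary's updates by accelerated best responses that are computed only at sampled types, with a relative error that costs no logarithm.

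\paragraph{Lower bounds.} We hide coordinates by the random-direction method of \citet{WS} and \citet{CDHS}. The closest result is that of \citet{Podlipnova}, who use a nonlinear chain to show that the bound of \citet{WangLi} for weakly coupled saddle-point problems is tight. Their bound, like ours, is a number of proximal steps times the cost of an accelerated inner solve. Their problem has no types. Our construction must also force an algorithm to repeat the inner work for a majority of the types before each advance.

\section{Bayesian Regression Games}\label{sec:prelim}
This section recalls the model of \citet{Guo} and defines the cost of solving it.

\subsection{Basic setup}
The learner picks $w\in\WCal\subseteq\br^m$. The adversary observes a type $c\in\CCal\subseteq\br^n$, drawn from a prior $q$ on $\CCal$, and picks a data matrix $x\in\XCal\subseteq\br^{n\times m}$ with rows $x_i$. Their costs are
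\begin{equation}\label{eq:costs}
\theta_l(w,x)=\sum_{i=1}^n c_{l,i}f_l(w,x_i,\mathsf y_i)+\Omega_l(w),\qquad
\theta_d(w,x,c)=\sum_{i=1}^n c_if_d(w,x_i,\mathsf z_i)+\Omega_d(X,x).
\end{equation}
The clean data $X$, the targets $\mathsf y,\mathsf z$ and the weights $c_l$ are fixed. Let $\Sigma$ be the set of measurable maps $\sigma:\CCal\to\XCal$. A pair $(w,\sigma)$ is a \emph{Bayesian equilibrium} if $w$ minimizes $\EE_q\theta_l(\cdot,\sigma(c))$ and $\sigma(c)$ minimizes $\theta_d(w,\cdot,c)$ for almost every $c$.

\subsection{Infinite-dimensional variational inequality model}
Put $F=\nabla_w\theta_l$ and $G=\nabla_x\theta_d$. Let $\HCal=\br^m\times L^2(q;\br^{n\times m})$, with $\|(w,\sigma)\|^2=\|w\|^2+\EE_q\|\sigma(c)\|^2$. Subscripts $w$ and $\sigma$ denote the two components of an element of $\HCal$. On $\ZCal=\WCal\times\Sigma$ define
\[
T(w,\sigma)=\big(\EE_qF(w,\sigma(c)),\ G(w,\sigma(\cdot),\cdot)\big).
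\]
\begin{assumption}\label{ass}
(i) $\WCal$ and $\XCal$ are nonempty, compact and convex, with $D_\WCal^2+D_\XCal^2\le D^2$.
(ii) Each cost is convex and continuously differentiable in its owner's action, $G$ is measurable in $c$, and $\EE_q\|G(w,x,c)\|^2<\infty$.
(iii) For every $c\in\CCal$, the map $(w,x)\mapsto(F(w,x),G(w,x,c))$ is $L$-Lipschitz on $\WCal\times\XCal$.
(iv) $T$ is monotone: $\langle Tz-Tz',z-z'\rangle\ge0$ for all $z,z'\in\ZCal$.
\end{assumption}
Assumptions~2.1 and~3.1 of \citet{Guo} imply these conditions after doubling $L$. Condition (iv) concerns only the average over types, so the game against one fixed type may fail to be monotone. By Jensen's inequality, $T$ is $L$-Lipschitz.

The Bayesian equilibria are exactly the solutions for $T$ on $\ZCal$~\citep[Theorem~2.3]{Guo}. We measure accuracy by
\[
\res(z)=\mathrm{dist}\big(0,Tz+\NCal_\ZCal(z)\big),\qquad \gap(z)=\sup_{z'\in\ZCal}\langle Tz,z-z'\rangle\le D\res(z).
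\]
By convexity, $\gap(z)$ bounds the expected gain of either player from any deviation. We prove upper bounds for the residual and lower bounds for the gap, so both criteria are covered.

\subsection{Oracle model and main result}
A \emph{query} is a triple $(w,x,c)\in\WCal\times\XCal\times\CCal$, and its answer is $(F(w,x),G(w,x,c))$. An algorithm knows $L$, $D$ and the action sets, can project onto these sets, and can sample from $q$. If the prior is finite, then $\CCal$ is its set of atoms, the atoms and their probabilities are known, and $\sigma$ is returned as a table. Otherwise $\sigma$ is returned as a procedure, which may make queries at the type where it is evaluated.

Let $\kappa=LD/\epsilon$. Let $\mathsf Q(K,\kappa)$ be the least query budget with which a randomized algorithm achieves $\EE\res(z)\le\epsilon$ on every game that satisfies Assumption~\ref{ass} and has at most $K$ types, in every dimension. The value $K=\infty$ allows all priors.

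\begin{theorem}\label{thm:main}
There is a universal constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $1\le K\le\infty$,
\[
\mathsf Q(K,\kappa)=\Theta\big(\kappa\cdot\min\{K,\kappa^2\}^{3/4}\big),
\]
where for $K>\kappa^2$ the strategy $\sigma$ may be returned as a procedure even if $K$ is finite.
\end{theorem}
The upper bound is Theorem~\ref{thm:general} for $K>\kappa^2$. For $K\le\kappa^2$ it is Theorem~\ref{thm:finite}, since then $K\sqrt\kappa\le K^{3/4}\kappa$. The lower bound is Theorem~\ref{thm:lower}.

\section{Accumulative Regularization with Sampled Best Responses}\label{sec:general}
Our first algorithm, AR-SBR, handles an arbitrary prior. It works with \emph{shifted operators} $S=T+\alpha I+e$, where $\alpha\ge0$ and $e\in\HCal$. We say that $S$ has \emph{constant} $M$ if $M\ge L+\alpha$, and we write
\[
F_S(w,x)=F(w,x)+\alpha w+e_w,\qquad G_S(w,x,c)=G(w,x,c)+\alpha x+e_\sigma(c).
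\]
Suppose that $\alpha\ge\mu>0$ and fix $\bar\sigma\in\Sigma$. The map $G_S(w,\cdot,c)$ is the gradient of a $\mu$-strongly convex function. Starting at $\bar\sigma(c)$, the procedure of Lemma~\ref{lem:br} uses $O(\sqrt{M/\mu})$ queries and returns a point $B(w,c)\in\XCal$ such that
\begin{equation}\label{eq:br}
\|\zeta\|\le\delta\mu\|B(w,c)-\bar\sigma(c)\|\quad\text{for some }\zeta\in G_S(w,B(w,c),c)+\NCal_\XCal(B(w,c)),
\end{equation}
where $\delta=1/600$. Algorithm~\ref{alg:sbr} lets the learner take stochastic steps against these approximate best responses. Algorithm~\ref{alg:ar} calls it with doubling regularization.

\begin{algorithm}[t]
\caption{Sampled Best Responses, $\mathrm{SBR}(S,M,\mu,\bar z,v)$}\label{alg:sbr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} shifted $S$ with constant $M$ and $\alpha\ge\mu$; $\bar z=(\bar w,\bar\sigma)\in\ZCal$; $v=(S\bar z)_w$.
\STATE \textbf{Initialize:} $w_0=\bar w$, $\eta=\delta\mu/M^2$, $t_{\max}=\lceil200/(\eta\mu)\rceil$.
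\FOR{$t=0,\dots,t_{\max}-1$}
\STATE Draw $c_t\sim q$ and set $p_t=v+F_S(w_t,B(w_t,c_t))-F_S(\bar w,\bar\sigma(c_t))$.
\STATE Set $w_{t+1}=P_\WCal(w_t-\eta p_t)$.
\ENDFOR
\STATE \textbf{Return} $(w_s,B(w_s,\cdot))$, with $s$ uniform on $\{0,\dots,t_{\max}-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Accumulative Regularization, $\text{AR-SBR}(S,M,\nu,z_0)$}\label{alg:ar}
\begin{algorithmic}[1]
\STATE \textbf{Input:} shifted $S$ with constant $M$; $0<\nu\le M$; $z_0=(w_0,\sigma_0)\in\ZCal$.
\STATE \textbf{Initialize:} $v_0=(Sz_0)_w$, $\mu_j=2^j\nu$, $J=\min\{j\ge1:\mu_j\ge M\}$.
\FOR{$j=0,\dots,J-1$}
\STATE Define $S_{j+1}=S+\sum_{i\le j}\mu_i(I-z_i)+(v_j-(Sz_j)_w,0)$.
\STATE Set $z_{j+1}=(w_{j+1},\sigma_{j+1})=\mathrm{SBR}\big(S_{j+1},3M,\mu_j,z_j,v_j+\sum_{i\le j}\mu_i(w_j-w_i)\big)$.
\STATE Set $v_{j+1}$ to $v_j$ plus the mean of $F_S(w_{j+1},\sigma_{j+1}(c))-F_S(w_j,\sigma_j(c))$ over $\lceil100M^2/\mu_{j+1}^2\rceil$ fresh samples $c\sim q$.
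\ENDFOR
\STATE \textbf{Return} $z^+=P_\ZCal(z_J-\hat s/M)$, where $\hat s=(v_J,(Sz_J)_\sigma)$.
\end{algorithmic}
\end{algorithm}

The vector $v_j-(Sz_j)_w$ in line~4 is unknown. It is never needed, because SBR uses $F_{S_{j+1}}$ only through differences. If $\sigma_0\equiv x_0$ is constant, then $v_0=F_S(w_0,x_0)$ costs one query, and no expectation is ever computed.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, let $\kappa\ge1$, and let $\sigma_0$ be constant. The output $z^+=(w,\sigma)$ of $\textnormal{AR-SBR}(T,L,\epsilon/(10D),z_0)$ satisfies $\EE\res(z^+)^2\le\epsilon^2$. The algorithm uses $O(\kappa^2)$ samples and $O(\kappa^{5/2})$ queries. Given $z_0$, the strategy $\sigma$ is specified by $O(\log 2\kappa)$ vectors in $\br^m$, and evaluating it at any type takes $O(\sqrt\kappa)$ queries.
\end{theorem}

\begin{corollary}\label{cor:strong}
Let Assumption~\ref{ass} hold, let $\sigma_0$ be constant, and let
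\[
z^{(t)}=\textnormal{AR-SBR}\big(T+\tfrac Lt(I-z_0),\,2L,\,L/t^2,\,z_0\big),\qquad t=1,2,\dots
\]
Almost surely, $z^{(t)}$ converges in the norm of $\HCal$ to the Bayesian equilibrium closest to $z_0$.
\end{corollary}

The corollary recovers the strong convergence of \citet[Theorem~3.2]{Guo} with finitely many samples per iterate. Those authors remark, without proof, that their exact method also tolerates plain monotonicity. Neither of our two results needs continuity in $c$, and no constant depends on the dimension of the type space.

\section{Proximal Extragradient with Sampled Best Responses}\label{sec:finite}
Now let $q$ have $K$ atoms with arbitrary probabilities. At regularization strength $\rho=M/\sqrt K$, a call to AR-SBR uses $O(K)$ samples. Storing its output as a table then costs no more, in order, than the call itself. Algorithm~\ref{alg:pe}, PE-SBR, uses such calls as inexact proximal steps.

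\begin{algorithm}[t]
\caption{Proximal Extragradient, $\text{PE-SBR}(S,M,\mu,z)$}\label{alg:pe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} shifted, $\mu$-strongly monotone $S$ with constant $M\ge\mu$; $z\in\ZCal$.
\STATE \textbf{Initialize:} $\rho=\max\{\mu,M/\sqrt K\}$.
\FOR{$\lceil20\rho/\mu\rceil$ steps}
\STATE With $S'=S+\rho(I-z)$, run $\text{AR-SBR}(S',2M,\rho/30,z)$ and tabulate its $z_J$, $\hat s$ and $z^+$.
\STATE Compute $g=S'z^+-\hat s+2M(z_J-z^+)$ and set $z\leftarrow P_\ZCal(z^+-g/\rho)$.
\ENDFOR
\STATE \textbf{Return} $z$.
\end{algorithmic}
\end{algorithm}

For a game that is only monotone, take any $z_0\in\ZCal$, put $\mu_j=2^j\epsilon/(10D)$ and $J=\min\{j\ge1:\mu_j\ge L\}$, and compute
\begin{equation}\label{eq:outer}
z_{j+1}=\text{PE-SBR}\Big(T+\sum_{i\le j}\mu_i(I-z_i),3L,\mu_j,z_j\Big)\quad(0\le j<J),\qquad z^+=P_\ZCal(z_J-Tz_J/L).
\end{equation}

\begin{theorem}\label{thm:finite}
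Let Assumption~\ref{ass} hold and let $q$ have $K$ atoms.
\begin{enumerate}
\item[(a)] For $\kappa\ge1$, scheme~\eqref{eq:outer} achieves $\EE\res(z^+)^2\le\epsilon^2$ with $O(K\sqrt\kappa+K^{3/4}\kappa)$ queries.
\item[(b)] Let $T$ be $\lambda$-strongly monotone, $0<\lambda\le L$, with equilibrium $z^\star$. Then $t$ successive calls of $\textnormal{PE-SBR}(T,L,\lambda,\cdot)$ achieve $\EE\|z-z^\star\|^2\le100^{-t}D^2$ with $O\big(t(K\sqrt{L/\lambda}+K^{3/4}L/\lambda)\big)$ queries.
\end{enumerate}
\end{theorem}
Part (b) replaces the $O(1/t)$ rate of \citet[Theorem~4.2]{Guo} by a linear rate. It uses Lipschitz gradients, which that theorem does not assume.

\section{A Matching Lower Bound}\label{sec:lower}
The next result shows that the two algorithms are optimal even if only the learner's strategy is requested.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $1\le K\le\infty$. For any randomized algorithm that makes at most $c_0\kappa\min\{K,\kappa^2\}^{3/4}$ queries, there is a game of the form~\eqref{eq:costs}, satisfying Assumption~\ref{ass}, on which the output $w$ obeys
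\[
\inf_{\sigma\in\Sigma}\gap(w,\sigma)\ge4\epsilon D
\]
with probability at least $1/2$. In this game $T$ is strictly monotone, the action sets are balls centered at the origin, and the prior is known and uniform on finitely many atoms, at most $K$.
\end{theorem}

For $K$ up to order $\kappa^2$, the hard game has $N\asymp\kappa/\sqrt K$ levels. At each level every type owns a chain of length $r\asymp K^{1/4}$, and a query uncovers at most one link of one chain. A gate hides the next level until a majority of the chains have been traversed. This forces $NKr/2\asymp K^{3/4}\kappa$ queries.

The difficulty is to keep the game monotone. The gate must pass its signal without attenuation near the equilibrium, since any constant loss would compound over the levels. It must also output zero when half of the chains are unfinished. Between these two regimes it amplifies perturbations. We offset this by a term in the learner's cost that adds curvature in the amplifying region and does not depend on undiscovered coordinates. That term is nonconvex, and the chains absorb its negative curvature.

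\section{Conclusions}\label{sec:conclusion}
The gradient complexity of monotone Bayesian regression games grows like $K^{3/4}\kappa$ until the number of types reaches $\kappa^2$, and then stays at $\kappa^{5/2}$. Our lower bound concerns black-box access in high dimension, and it uses a general-sum game with specially designed losses. It leaves room for faster methods for zero-sum games and for particular losses, such as the logistic loss. We have not optimized the constants or tested the algorithms numerically.

\begin{thebibliography}{99}\small
\bibitem[Alacaoglu(2026)]{Alacaoglu} A.~Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
\bibitem[Allen-Zhu(2018)]{AllenZhu} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[Bauschke and Combettes(2017)]{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
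\bibitem[Cai et~al.(2024)]{CAD} X.~Cai, A.~Alacaoglu, and J.~Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. \emph{ICLR}, 2024.
\bibitem[Cai and Zheng(2023)]{CaiZheng} Y.~Cai and W.~Zheng. Accelerated single-call methods for constrained min-max optimization. \emph{ICLR}, 2023.
\bibitem[Carmon et~al.(2020)]{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Chen et~al.(2022)]{CLYZ} L.~Chen, Y.~Liu, X.~Yang, and J.~Zhang. Stochastic approximation methods for the two-stage stochastic linear complementarity problem. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem[Chen and Luo(2024)]{ChenLuo} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 25(387), 2024.
\bibitem[Chen et~al.(2019)]{CSS} X.~Chen, A.~Shapiro, and H.~Sun. Convergence analysis of sample average approximation of two-stage stochastic generalized equations. \emph{SIAM J. Optim.}, 29, 2019.
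\bibitem[Gro{\ss}hans et~al.(2013)]{Grosshans} M.~Gro{\ss}hans, C.~Sawade, M.~Br\"uckner, and T.~Scheffer. Bayesian games for adversarial regression problems. \emph{ICML}, 2013.
\bibitem[Guo et~al.(2021)]{Guo} W.~Guo, M.~I. Jordan, and T.~Lin. A variational inequality approach to Bayesian regression games. arXiv:2103.13509, 2021.
\bibitem[Harsanyi(1967)]{Harsanyi} J.~C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Science}, 14, 1967.
\bibitem[Ji et~al.(2026)]{Ji} Y.~Ji, G.~Lan, and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
\bibitem[Kinderlehrer and Stampacchia(2000)]{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. SIAM, 2000.
\bibitem[Lan et~al.(2023)]{LOZ} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
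\bibitem[Lee and Kim(2026)]{LeeKim} S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
\bibitem[Podlipnova et~al.(2027)]{Podlipnova} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.~T. Nguyen, I.~Fomin, and A.~Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2027.
\bibitem[Rockafellar(1970)]{Rock} R.~T. Rockafellar. On the maximality of sums of nonlinear monotone operators. \emph{Trans. Amer. Math. Soc.}, 149, 1970.
\bibitem[Rockafellar and Sun(2019)]{RS} R.~T. Rockafellar and J.~Sun. Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. \emph{Math. Program.}, 174, 2019.
\bibitem[Rockafellar and Wets(2017)]{RW} R.~T. Rockafellar and R.~J-B Wets. Stochastic variational inequalities: Single-stage to multistage. \emph{Math. Program.}, 165, 2017.
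\bibitem[Solodov and Svaiter(1999)]{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem[Tseng(2008)]{Tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Ui(2016)]{Ui} T.~Ui. Bayesian Nash equilibrium and variational inequalities. \emph{J. Math. Econom.}, 63, 2016.
\bibitem[Wang and Li(2020)]{WangLi} Y.~Wang and J.~Li. Improved algorithms for convex-concave minimax optimization. \emph{NeurIPS}, 2020.
\bibitem[Woodworth and Srebro(2016)]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhou(2026)]{Zhou} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
\end{thebibliography}

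\appendix
\section{Further Background Material}

\paragraph{Standard facts.} Let $\ZCal$ be a nonempty, bounded, closed and convex subset of a Hilbert space, and let $S$ be monotone and Lipschitz on $\ZCal$.
\begin{enumerate}
\item[(F1)] A solution $z^\star$ exists~\citep[Chapter~III]{KS}. If $S$ is $\mu$-strongly monotone, then every $g\in Sz+\NCal_\ZCal(z)$ satisfies $\langle g,z-z^\star\rangle\ge\mu\|z-z^\star\|^2$. Hence $\|z-z^\star\|\le\|g\|/\mu$, and the solution is unique.
\item[(F2)] The operator $S+\NCal_\ZCal$ is maximal monotone~\citep{Rock}. Hence, as $\mu\downarrow0$, the solution for $S+\mu(I-z_0)$ converges in norm to the solution for $S$ closest to $z_0$~\citep[Theorem~23.44]{BC}.
\item[(F3)] Let $f$ be convex with $M$-Lipschitz gradient on $\XCal$, with minimizer $x^\star$. Using $t$ gradients at points of $\XCal$, the accelerated projected gradient method finds $x_t\in\XCal$ with $f(x_t)-f(x^\star)\le2M\|x_0-x^\star\|^2/t^2$~\citep{Tseng}.
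\end{enumerate}

\paragraph{Accumulative regularization.} We use the next lemma three times. It is a variant of the arguments of \citet{Ji} and \citet{Zhou}, and we prove the form that we need.

\begin{lemma}\label{lem:ar}
Let $S_0=S$ be monotone and $M$-Lipschitz on $\ZCal$, with a solution $z_0^\star$. Fix $z_0\in\ZCal$ and $0<\nu\le M$. Put $R=\|z_0-z_0^\star\|$, $\mu_j=2^j\nu$ and $J=\min\{j\ge1:\mu_j\ge M\}$. Let $z_1,\dots,z_J\in\ZCal$ and $\xi_1,\dots,\xi_J$ be random, let $\xi_0=0$, and let $z_{j+1}^\star$ be the solution for $S_{j+1}=S_j+\mu_j(I-z_j)+\xi_j$. Suppose that, for $0\le j<J$,
\begin{equation}\label{eq:ar}
\rms{z_{j+1}-z_{j+1}^\star}\le\tfrac1{10}\rms{z_j-z_{j+1}^\star},\qquad
\rms{\xi_{j+1}}\le\tfrac1{10}\mu_{j+1}\rms{z_{j+1}-z_j}.
\end{equation}
Put $\xi=\sum_{j\le J}\xi_j$, $\hat s=Sz_J+\xi$ and $z^+=P_\ZCal(z_J-\hat s/M)$. Then
\[
g:=Sz^+-\hat s+M(z_J-z^+)\in Sz^++\NCal_\ZCal(z^+)\qquad\text{and}\qquad\rms g\le10\nu R.
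\]
\end{lemma}
\begin{proof}
The inclusion is the optimality condition of the projection. Let $\hat z$ be the solution for $S_j+\mu_j(I-z_j)$. Monotonicity gives $\langle z_j-\hat z,\hat z-z_j^\star\rangle\ge0$, so $\|z_j-\hat z\|\le\|z_j-z_j^\star\|$. By (F1), $\|\hat z-z_{j+1}^\star\|\le\|\xi_j\|/\mu_j$.

Put $d_j=\rms{z_j-z_{j+1}^\star}$. These bounds and~\eqref{eq:ar} give $d_0\le R$, $\rms{z_{j+1}-z_j}\le1.1d_j$ and $d_j\le(0.1+0.11)d_{j-1}$. Thus $d_j\le4^{-j}R$. Summing geometric series, we obtain, for $j<J$,
\[
\rms{z_J^\star-z_j}\le1.5\cdot4^{-j}R,\qquad\sum_{i\le J}\rms{\xi_i}\le0.5\nu R,\qquad M\rms{z_J-z_J^\star}\le0.2\nu R.
\]
Therefore $e=\sum_{j<J}[\mu_j(z_J^\star-z_j)+\xi_j]$ satisfies $\rms e\le3.5\nu R$. Since $z_J^\star=P_\ZCal(z_J^\star-(Sz_J^\star+e)/M)$ and $P_\ZCal$ is nonexpansive,
\[
M\|z^+-z_J\|\le3M\|z_J-z_J^\star\|+\|e\|+\|\xi\|.
\]
Finally, $\|g\|\le2M\|z^+-z_J\|+\|\xi\|$, so $\rms g\le(1.2+7+1.5)\nu R\le10\nu R$.
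\end{proof}
For $j<J$ we have $\mu_j\le M$ and $\sum_{i\le j}\mu_i\le2M$. Thus $S_{j+1}$ is $\mu_j$-strongly monotone and $3M$-Lipschitz.

\section{Postponed Proofs in Section~\ref{sec:general}}
We construct the best responses first, and then analyze Algorithms~\ref{alg:sbr} and~\ref{alg:ar} in turn.

\begin{lemma}\label{lem:br}
Let $f$ be $\mu$-strongly convex with $M$-Lipschitz gradient on $\XCal$, where $0<\mu\le M$, and let $\bar x\in\XCal$. A deterministic procedure with $O(\sqrt{M/\mu})$ gradients returns $x\in\XCal$ and $\zeta\in\nabla f(x)+\NCal_\XCal(x)$ with $\|\zeta\|\le\delta\mu\|x-\bar x\|$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ar} to $\nabla f$ on $\XCal$, starting at $\bar x$, with $\nu=\delta\mu/20$ and all $\xi_j=0$. By (F3) and strong convexity, $O(\sqrt{M/\mu_j})$ gradients achieve~\eqref{eq:ar} at stage $j$. These costs sum to $O(\sqrt{M/\mu})$. If $x^\star$ minimizes $f$, the lemma and (F1) give
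\[
\|\zeta\|\le\tfrac{\delta\mu}2\|\bar x-x^\star\|\le\tfrac{\delta\mu}2\|\bar x-x\|+\tfrac\delta2\|\zeta\|.
\]
Rearranging proves the claim.
\end{proof}
The procedure is a fixed finite sequence of gradient evaluations, projections and linear operations. Hence $B(w,c)$ and the vector $\zeta$ in~\eqref{eq:br} are measurable in $(w,c)$.

\begin{lemma}\label{lem:sbr}
Let $z^\star=(w^\star,\sigma^\star)$ be the solution for $S$. The output $z$ of Algorithm~\ref{alg:sbr} satisfies $\EE\|z-z^\star\|^2\le\|\bar z-z^\star\|^2/100$.
\end{lemma}
\begin{proof}
Write $\sigma_t=B(w_t,\cdot)$, $z_t=(w_t,\sigma_t)$, $a_t=\|z_t-z^\star\|$ and $R=\|\bar z-z^\star\|$. Let $\EE_t$ denote expectation given $c_0,\dots,c_{t-1}$. Then $\EE_tp_t=(Sz_t)_w$, and the conditional variance of $p_t$ is at most $M^2\|z_t-\bar z\|^2$. Hence
\[
\EE_t\|p_t-(Sz^\star)_w\|^2\le M^2a_t^2+M^2(a_t+R)^2\le M^2(3a_t^2+2R^2).
\]
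Optimality of $z^\star$ gives $\langle(Sz^\star)_\sigma,\sigma_t-\sigma^\star\rangle\ge0$, while~\eqref{eq:br} gives
\[
\langle(Sz_t)_\sigma,\sigma_t-\sigma^\star\rangle\le\delta\mu\|\sigma_t-\bar\sigma\|\,\|\sigma_t-\sigma^\star\|\le\delta\mu(a_t+R)a_t.
\]
Since $S$ is $\mu$-strongly monotone on $\ZCal$, it follows that
\[
\langle(Sz_t-Sz^\star)_w,w_t-w^\star\rangle\ge\mu a_t^2-\delta\mu(a_t+R)a_t.
\]
We now use $w^\star=P_\WCal(w^\star-\eta(Sz^\star)_w)$, nonexpansiveness of $P_\WCal$, and $\eta M^2=\delta\mu$:
\begin{align*}
\EE_t\|w_{t+1}-w^\star\|^2&\le\|w_t-w^\star\|^2-\eta\mu\big[2a_t^2-2\delta(a_t+R)a_t-\delta(3a_t^2+2R^2)\big]\\
&\le\|w_t-w^\star\|^2-\eta\mu\big[a_t^2-3\delta R^2\big].
\end{align*}
Summing over $t$ yields $\EE a_s^2\le3\delta R^2+R^2/(\eta\mu t_{\max})\le R^2/100$.
\end{proof}

\begin{proposition}\label{prop:ar}
Let $z^\star$ be any solution for $S$. In Algorithm~\ref{alg:ar}, the vector $g=Sz^+-\hat s+M(z_J-z^+)$ lies in $Sz^++\NCal_\ZCal(z^+)$ and satisfies $\rms g\le10\nu\|z_0-z^\star\|$. Suppose that $v_0$, $\sigma_0(c)$ and $e_\sigma(c)$ are available without queries. Then the algorithm uses $O((M/\nu)^2)$ samples and $O((M/\nu)^{5/2})$ queries. Evaluating $z_J$, $\hat s$ and $z^+$ at one type takes $O(\sqrt{M/\nu})$ queries.
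\end{proposition}
\begin{proof}
Define the $\xi_j$ by $\sum_{i\le j}\xi_i=(v_j-(Sz_j)_w,0)$. Then $\xi_0=0$, and the objects $S_{j+1}$, $\hat s$ and $z^+$ are those of Lemma~\ref{lem:ar}. The last argument passed to SBR equals $(S_{j+1}z_j)_w$ exactly. Lemma~\ref{lem:sbr}, applied conditionally on the earlier stages, therefore gives the first inequality in~\eqref{eq:ar}.

Given $z_j$ and $z_{j+1}$, the vector $\xi_{j+1}$ is a mean of at least $100M^2/\mu_{j+1}^2$ independent centered terms, each with second moment at most $M^2\|z_{j+1}-z_j\|^2$. This gives the second inequality in~\eqref{eq:ar}, and Lemma~\ref{lem:ar} bounds $g$.

Stage $j$ draws $O(M^2/\mu_j^2)$ samples, for a total of $O(M^2/\nu^2)$. Fix a type $c$. Once $\sigma_0(c),\dots,\sigma_j(c)$ are known, a value of $G_{S_{j+1}}(\cdot,\cdot,c)$ costs one query. A best response of stage $j$ then costs $O(\sqrt{M/\mu_j})$ queries, and $\sigma_{j+1}(c)$ is such a response to the stored vector $w_{j+1}$. Computing these values in order costs $\sum_jO(\sqrt{M/\mu_j})=O(\sqrt{M/\nu})$. This bounds the cost of each sample and of each evaluation of the output.
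\end{proof}

\paragraph{Proof of Theorem~\ref{thm:general}.} Apply Proposition~\ref{prop:ar} with $S=T$, $M/\nu=10\kappa$ and $\|z_0-z^\star\|\le D$, and note that $\res(z^+)\le\|g\|$. The output strategy is determined by $z_0$ and $w_1,\dots,w_J$.\hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:strong}.} Let $\hat z_t$ be the solution for $T+\frac Lt(I-z_0)$. Proposition~\ref{prop:ar} and (F1) give $\EE\|z^{(t)}-\hat z_t\|^2\le100D^2/t^2$. This is summable, so $\|z^{(t)}-\hat z_t\|\to0$ almost surely. Now apply (F2).\hfill$\square$

\section{Postponed Proofs in Section~\ref{sec:finite}}

\begin{lemma}\label{lem:pe}
Let $z^\star$ be the solution for $S$. Algorithm~\ref{alg:pe}, started at $z$, returns $z'$ with $\EE\|z'-z^\star\|^2\le\|z-z^\star\|^2/100$. It uses $O(K\sqrt{M/\mu}+K^{3/4}M/\mu)$ queries.
\end{lemma}
\begin{proof}
Consider one step and condition on its starting point $z$. Let $\hat z$ be the solution for $S'$, and put $R=\|z-\hat z\|$. Proposition~\ref{prop:ar} gives $\rms g\le\rho R/3$. By (F1), $R\le\rms{z-z^+}+\rms g/\rho$. Together these give $\rms g/\rho\le\frac12\rms{z-z^+}$.

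The vector $u=g-\rho(z^+-z)$ lies in $Sz^++\NCal_\ZCal(z^+)$, and $z^+-g/\rho=z-u/\rho$. Expanding the square gives
\[
\|z-u/\rho-z^\star\|^2=\|z-z^\star\|^2-\tfrac2\rho\langle u,z^+-z^\star\rangle-\|z-z^+\|^2+\|g\|^2/\rho^2.
\]
By (F1) and $\mu\le\rho$, the expected squared distance from the next iterate to $z^\star$ is at most
\[
\|z-z^\star\|^2-\tfrac{2\mu}\rho\EE\|z^+-z^\star\|^2-\tfrac34\EE\|z-z^+\|^2\le\big(1-\tfrac\mu{4\rho}\big)\|z-z^\star\|^2.
\]
After $\lceil20\rho/\mu\rceil$ steps the factor is at most $\exp(-5)<1/100$.

In each step, the sampled part of AR-SBR costs $O((M/\rho)^{5/2})$ queries. Computing $v_0$, the tables and $g$ costs $O(K\sqrt{M/\rho})$, which dominates because $(M/\rho)^2\le K$. The total is $O(K\sqrt{M\rho}/\mu)$, and $\rho\le\mu+M/\sqrt K$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:finite}.} By Lemma~\ref{lem:pe}, scheme~\eqref{eq:outer} satisfies the hypotheses of Lemma~\ref{lem:ar} with $S=T$, $\nu=\epsilon/(10D)$ and all $\xi_j=0$. This gives the residual bound in (a). The number of queries is
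\[
K+\sum_{j<J}O\big(K\sqrt{L/\mu_j}+K^{3/4}L/\mu_j\big)=O(K\sqrt\kappa+K^{3/4}\kappa).
\]
Part (b) follows by applying Lemma~\ref{lem:pe} $t$ times.\hfill$\square$

\section{Postponed Proofs in Section~\ref{sec:lower}}
We build a game in explicit coordinates, prove that it is monotone, and then hide its coordinates in random directions.

\paragraph{The core game.} Fix integers $K,N\ge1$ and a threshold $\tau\in[0,1)$. Put
\[
r=\lfloor K^{1/4}\rfloor,\qquad\beta=\frac1{2\sqrt K},\qquad C=10^4,\qquad\tilde u=(u-\tau)_+\quad(u\in\br).
\]
The prior is uniform on the standard basis vectors $e_1,\dots,e_K$ of $\br^K$. For each level $i\in[N]$ and each $k\in[K]$ there are \emph{nodes} with real \emph{values} $a_{ik}$, $b_{ik}$ and $y_{ik}^0,\dots,y_{ik}^r$. The last $r+1$ of these form \emph{chain} $(i,k)$. Each node has one Euclidean \emph{coordinate}, a multiple of its value:
\begin{itemize}
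\item the coordinates of $w$ are $\beta a_{ik}$ and $\beta b_{ik}$;
\item the coordinates of row $x_k$ are $y_{ik}^0$, $y_{ik}^r$, and $y_{ik}^j/\sqrt r$ for $0<j<r$.
\end{itemize}
Define the level averages and the gates by
\[
h_i=\avg_ka_{ik},\qquad\gamma_0=1,\qquad\gamma_i=\Big(\tilde h_i-2\avg_k(\tilde h_i-2\tilde b_{ik})_+\Big)_+.
\]
These are functions of $w$, and for $i\ge1$,
\begin{equation}\label{eq:closed}
\gamma_i=0\quad\text{whenever }b_{ik}\le\tau\text{ for at least }K/2\text{ indices }k.
\end{equation}
The costs are assembled from four functions:
\begin{align*}
\psi(a,y)&=\tfrac{1-\beta}2a^2+\tfrac K{2\beta}(y-\beta a-\tau)_+^2,&\chi(a,y)&=\tfrac12y^2-y\tilde a,\\
\phi(y,y')&=\tfrac12(y^2+y'^2)-\tfrac14(y+y'-2\tau)_+^2,&Q(h,b)&=35(\tilde h-2\tilde b)_+^2-70(\tilde h-\tilde b)_+^2.
\end{align*}
Omitting the subscripts $ik$ from $a$, $b$ and $y^j$, we set
\begin{align*}
\theta_l(w,x)&=\beta\sum_{i=1}^N\avg_k\Big[(C+1)\psi(a,y^0)+C\psi(b,y^r)+\tfrac C2(a^2-\tilde h_i^2)+Q(h_i,b)\Big],\\
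\theta_d(w,x,e_k)&=\beta\sum_{i=1}^N\Big[\tfrac12(y^0)^2-y^0\gamma_{i-1}+C\chi(a,y^0)+C\chi(b,y^r)+Cr\sum_{j=1}^r\phi(y^{j-1},y^j)\Big]\\
&\qquad+\frac C2\sum_{k'\ne k}\|x_{k'}\|^2.
\end{align*}

\begin{lemma}\label{lem:lip}
For each $k$, the map $(F,G(\cdot,\cdot,e_k))$ is continuous, piecewise affine and $O(1)$-Lipschitz on the whole space.
\end{lemma}
\begin{proof}
Only the continuity of $\nabla Q$ and the Lipschitz bound need an argument. Replacing $\tilde h$ by $h-\tau$ does not change $Q$. The derivative of $Q$ with respect to $\tilde b$ is $-140(\tilde h-2\tilde b)_++140(\tilde h-\tilde b)_+$, which vanishes at $\tilde b=0$. Hence $Q$ is continuously differentiable, with $O(1)$-Lipschitz gradient.

Let a dot denote a directional derivative, and let $w_{(i)}$ be the level-$i$ block of $w$. Then $\avg_k(\dot a_{ik}^2+\dot b_{ik}^2)=4\|\dot w_{(i)}\|^2$. Thus $h_i$ and $\gamma_i$ are $O(1)$-Lipschitz functions of $w_{(i)}$, and the terms of $\theta_l$ that involve only $w$ have a Hessian of norm $O(\beta)$. The other terms of $\theta_l$ are
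\begin{equation}\label{eq:cross}
\tfrac{C+1}2(y_{ik}^0-\beta a_{ik}-\tau)_+^2\qquad\text{and}\qquad\tfrac C2(y_{ik}^r-\beta b_{ik}-\tau)_+^2.
\end{equation}
They involve disjoint pairs of coordinates and have Hessians of norm $O(1)$.

In $G$, the expression $\beta\partial_y\chi=\beta y-(\beta a-\beta\tau)_+$ is $O(1)$-Lipschitz in its two coordinates. The chain terms have a Hessian of norm $O(\beta r^2)=O(1)$. Each gate enters one component of $G$, and different gates depend on disjoint blocks of $w$. The remaining terms are diagonal with coefficients $O(1)$.
\end{proof}

The next lemma is the central step. Besides monotonicity, it shows that the last gate controls the gap.

\begin{lemma}\label{lem:mono}
For all profiles $z=(w,\sigma)$ and $z'=(w',\sigma')$ of the unconstrained core game,
\begin{equation}\label{eq:mono}
\langle Tz-Tz',z-z'\rangle\ge\tfrac\beta2\big(\gamma_N(w)-\gamma_N(w')\big)^2.
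\end{equation}
\end{lemma}
\begin{proof}
Outside finitely many hyperplanes, every positive part in the construction is locally affine. At such a point we show that $\langle\dot T,\dot z\rangle\ge\frac\beta2\dot\gamma_N^2$ for every direction $\dot z$. Integration along a generic segment and Jensen's inequality then give~\eqref{eq:mono}, and continuity extends it to all pairs.

\emph{Step 1: rows of other types.} Let $y$ be an end node of a chain in row $k$, as played by a type $e_{k'}$ with $k'\ne k$. Let $s$ be the learner's coordinate paired with it in~\eqref{eq:cross}. That term and the penalty $\frac C2y^2$ contribute
\[
\tfrac1K\big[C'(\dot s^2-\dot s\dot y)+C\dot y^2\big],\qquad C'\in\{0,C,C+1\},
\]
to $\langle\dot T,\dot z\rangle$. This is nonnegative because $C\ge C'/4$. The other coordinates of such rows contribute squares. We discard all these terms. From now on, $y_{ik}^j$ is the value played by type $e_k$.

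\emph{Step 2: the remaining terms.} For a pair $(a,y)$, let $A=\one\{y-\beta a>\tau\}$ and $A'=\one\{a>\tau\}$, and put
\[
U(a,y)=(1-\beta+A\beta)\dot a^2-A\dot a\dot y,\qquad V(a,y)=U(a,y)+\dot y^2-A'\dot a\dot y.
\]
Here $U$ is the contribution of $\psi$, because the probability $1/K$ of type $e_k$ cancels the factor $K$ in $\psi$. The difference $V-U$ is the contribution of $\chi$. Let $\ddot\phi_j$ and $\ddot Q$ be the second directional derivatives of $\phi(y^{j-1},y^j)$ and $Q(h_i,b)$. Using $\avg_k\dot a^2-\dot h_i^2=\avg_k(\dot h_i-\dot a)^2$, we get
\begin{equation}\label{eq:form}
\langle\dot T,\dot z\rangle\ge\beta\sum_{i=1}^N\avg_k\Big[U(a,y^0)+(\dot y^0)^2-\dot y^0\dot\gamma_{i-1}+CW+\ddot Q\Big],
\end{equation}
where
\[
W=(\dot h_i-\dot a)^2+V(a,y^0)+r\sum_{j=1}^r\ddot\phi_j+V(b,y^r).
\]
Since $\beta\le\frac12$, we have $U(a,y)\ge\frac12(\dot a^2-\dot y^2)$ for both values of $A$. Hence
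\begin{equation}\label{eq:transport}
\avg_k\big[U(a,y^0)+(\dot y^0)^2-\dot y^0\dot\gamma_{i-1}\big]\ge\tfrac12\big(\avg_k\dot a^2-\dot\gamma_{i-1}^2\big)\ge\tfrac12\big(\dot h_i^2-\dot\gamma_{i-1}^2\big).
\end{equation}

\emph{Step 3: curvature supplied by a chain.} If $A=A'=1$, then $V(a,y)=(\dot a-\dot y)^2$. Otherwise $V(a,y)\ge\frac12\dot a^2-|\dot a\dot y|+\dot y^2\ge\frac16(\dot a^2+\dot y^2)$. In both cases,
\[
V(a,y)\ge\tfrac1{18}\big[(\dot a-\dot y)^2+\one\{a<\tau\}\dot a^2\big].
\]
Also $\ddot\phi_j\ge\frac12(\dot y^{j-1}-\dot y^j)^2$, so $r\sum_j\ddot\phi_j\ge\frac12(\dot y^0-\dot y^r)^2$. Put $v=\dot h_i-\dot b$. The Cauchy--Schwarz inequality along the path $h_i,a,y^0,y^r,b$, with weights $1+18+2+18=39$, gives
\begin{equation}\label{eq:stiff}
CW\ge\tfrac C{39}v^2+\tfrac C{18}\one\{b<\tau\}\dot b^2\ge256v^2+555\cdot\one\{b<\tau\}\dot b^2.
\end{equation}

\emph{Step 4: amplification by a gate.} Let $E=E_{ik}=\one\{\tilde h_i>2\tilde b_{ik}\}$. Either $\dot\gamma_i=0$, or $\dot\gamma_i=\dot h_i-\omega$ with $|\omega|\le2\avg_kE(|\dot h_i|+2|\dot b|)$. In the second case $\dot\gamma_i^2-\dot h_i^2\le2|\dot h_i\omega|+\omega^2$. By Jensen's inequality, in both cases,
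\begin{equation}\label{eq:gate}
\tfrac12(\dot\gamma_i^2-\dot h_i^2)\le\avg_kE\big(4\dot h_i^2+12|\dot h_i\dot b|+8\dot b^2\big)\le14\avg_kE(\dot h_i^2+\dot b^2).
\end{equation}

\emph{Step 5: compensation.} We claim that, for every $i$ and $k$,
\begin{equation}\label{eq:comp}
CW+\ddot Q\ge14E(\dot h_i^2+\dot b^2).
\end{equation}
Suppose first that $b>\tau$, and put $u=\dot h_i-2\dot b$. Then $\ddot Q\ge70Eu^2-140v^2$ and
\[
\dot h_i^2+\dot b^2=(2v-u)^2+(v-u)^2\le5u^2+8v^2.
\]
So~\eqref{eq:comp} follows from~\eqref{eq:stiff}, because $256\ge140+112$. If instead $b<\tau$, then $Q=-35\tilde h_i^2$ locally, so $\ddot Q\ge-70\dot h_i^2$. Now~\eqref{eq:comp} follows from~\eqref{eq:stiff} and $84\dot h_i^2+14\dot b^2\le168v^2+182\dot b^2$.

Substituting~\eqref{eq:transport}, \eqref{eq:comp} and~\eqref{eq:gate} into~\eqref{eq:form}, and using $\dot\gamma_0=0$, we conclude that
\[
\langle\dot T,\dot z\rangle\ge\frac\beta2\sum_{i=1}^N(\dot\gamma_i^2-\dot\gamma_{i-1}^2)=\frac\beta2\dot\gamma_N^2.\qedhere
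\]
\end{proof}

\paragraph{Hiding the coordinates.} Let $t_p$ be the coordinate of node $p$. Each core cost is the sum of a \emph{diagonal part} $\frac12\sum_p\Lambda_pt_p^2$, taken over its owner's nodes, and a \emph{remainder}. The remainder consists of all terms that contain a positive part, a tilde or a gate. The coefficients satisfy $0\le\Lambda_p=O(1)$, and for $\theta_d$ they depend on the type.

Now let $\tau>0$, and choose a unit vector $u_p\in\br^d$ for every node. Replace $t_p$ by a vector $\mathbf t_p\in\br^d$. Replace each diagonal part by $\frac12\sum_p(\Lambda_p+\tau)\|\mathbf t_p\|^2$, and evaluate the remainders, values and gates at $t_p=\langle u_p,\mathbf t_p\rangle$. Let $\WCal$ and $\XCal$ be the balls of radius $2\sqrt N$ about the origin, and put $D_0^2=32N$. We call the result the \emph{lifted game}.

Its operator is $\tau I$ plus the orthogonal direct sum of the core operator and a bounded positive semidefinite linear map. It is therefore strictly monotone and satisfies~\eqref{eq:mono}. By Lemma~\ref{lem:lip}, Assumption~\ref{ass}(iii) holds with a universal constant $L_0\ge1$. Monotonicity also implies that each cost is convex in its owner's action. For the learner, fix a constant $\sigma$ and vary $w$. For the adversary, fix $w$ and vary $\sigma$ at one atom. Thus Assumption~\ref{ass} holds with $(L_0,D_0)$.

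The lifted game has the form~\eqref{eq:costs}. Take $n=K$, $c_{l,k}=1$, $\mathsf y_k=\mathsf z_k=k$, $X=0$ and $\Omega_d(X,x)=\frac{C+\tau}2\|x-X\|^2$. Let $f_l(w,x_k,k)$ collect the terms~\eqref{eq:cross} of row $k$, and let $\Omega_l$ be the rest of $\theta_l$. The difference $\theta_d(w,x,e_k)-\Omega_d(0,x)$ depends only on $(w,x_k)$ and defines $f_d(w,x_k,k)$. Since $r+1\le2K$, the rows can be padded to the dimension of $w$ with coordinates that appear only in $\Omega_d$.

\begin{lemma}\label{lem:gap}
There is $\tau>0$, depending only on $K$ and $N$, such that in every lifted game, each $z=(w,\sigma)\in\ZCal$ with $\gamma_N(w)=0$ has $\gap(z)\ge\beta/4$.
\end{lemma}
\begin{proof}
Define a core profile $z^\circ$ as follows. All $a_{ik}$ and $b_{ik}$ equal $1$. Type $e_k$ gives value $1$ to the nodes of row $k$ and value $0$ to the other rows. Then $\|w^\circ\|^2=N/2$ and $\|\sigma^\circ(e_k)\|^2\le3N$, so the lift $\mathbf t_p=t_pu_p$ of $z^\circ$ is feasible. Moreover, $\gamma_i(w^\circ)=1-\tau$ for $i\ge1$.

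At $\tau=0$ we have $Tz^\circ=0$. Indeed, the average over types of $\partial_a\psi$ is $(1-\beta)-\frac1K\cdot K(1-\beta)=0$. The gradients of $Q$, $\phi$ and $\avg_ka_{ik}^2-\tilde h_i^2$ vanish when all their arguments equal $1$, and so do $\partial_y\chi$ and $y^0-\gamma_{i-1}$. The penalized rows are zero.

The norm $\|Tz^\circ\|$ is continuous in $\tau$ and does not depend on $d$ or on the $u_p$. By~\eqref{eq:mono},
\[
\gap(z)\ge\langle Tz,z-z^\circ\rangle\ge\tfrac\beta2(1-\tau)^2-D_0\|Tz^\circ\|,
\]
which is at least $\beta/4$ for small $\tau$.
\end{proof}

\begin{lemma}\label{lem:info}
Fix $K$, $N$ and $\tau>0$, and let $d$ be sufficiently large. Draw the $u_p$ independently and uniformly from the unit sphere. With probability at least $1/2$, any algorithm that makes at most $NKr/2$ queries outputs $w$ with $\gamma_N(w)=0$.
\end{lemma}
\begin{proof}
We maintain a set of \emph{revealed} nodes and a current level $i$. Initially $i=1$, and $a_{1k}$ and $y_{1k}^0$ are revealed for all $k$. A query of type $e_k$ causes two updates.
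\begin{enumerate}
\item Reveal the first unrevealed node of chain $(i,k)$, if there is one. If that node is $y_{ik}^r$, also reveal $b_{ik}$.
\item If more than $K/2$ of the nodes $b_{i1},\dots,b_{iK}$ are now revealed, level $i$ is \emph{complete}. In that case reveal all its nodes. If $i<N$, also reveal $a_{i+1,k'}$ and $y_{i+1,k'}^0$ for all $k'$, and move to level $i+1$.
\end{enumerate}
Completing a level takes more than $Kr/2$ queries, so level $N$ is never completed. Call a point \emph{quiet} if every unrevealed node has a value in $(-\tau/2,\tau/2)$. By~\eqref{eq:closed}, a quiet output has $\gamma_N=0$.

Consider a query of type $e_k$ and the open set of points that are quiet just before it. We claim that, on this set, the remainders of $\theta_l$ and $\theta_d(\cdot,\cdot,e_k)$ depend only on the revealed nodes and the first unrevealed node of chain $(i,k)$. We check each kind of term.
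\begin{itemize}
\item The two nodes of a pair $(a,y^0)$ or $(b,y^r)$ are revealed together. Until then, the remainders of their $\psi$ and $\chi$ terms vanish.
\item For $i'>i$ we have $\tilde h_{i'}=0$, and for $i'\le i$ all $a_{i'k'}$ are revealed. Every unrevealed $b$ has $\tilde b=0$. This covers $\tilde h_{i'}^2$ and $Q$.
\item For $i'>i$ the term $y_{i'k}^0\gamma_{i'-1}$ vanishes by~\eqref{eq:closed}. For $i'\le i$ it involves only revealed nodes.
\item The remainder of $\phi$ vanishes if both its nodes are unrevealed. Only chains in row $k$ occur, and among them only chain $(i,k)$ can be partly revealed. Its revealed nodes form an initial segment.
\end{itemize}
This proves the claim.

Now run the algorithm against a modified oracle. After the two updates, this oracle computes its answer with $u_p$ replaced by $0$ for every node that is still unrevealed. The diagonal parts do not involve the $u_p$. By the claim, the modified answer is therefore correct whenever the query is quiet.

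In the modified run, each query and the output are functions of the algorithm's random seed and the vectors revealed earlier. Conditionally on these, the unrevealed vectors remain independent and uniform. The value of node $p$ is at most $2\sqrt K|\langle u_p,\mathbf t_p\rangle|$ in absolute value, and $\|\mathbf t_p\|\le2\sqrt N$. By Chebyshev's inequality, a given unrevealed node violates quietness at a given time with probability at most $64KN/(d\tau^2)$. The numbers of nodes and queries do not depend on $d$. For large $d$, a union bound shows that all queries and the output are quiet with probability at least $1/2$. On this event the true run and the modified run coincide.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.} Let $\kappa_0=1024L_0$, and set
\[
K'=\min\big\{K,\lfloor(\kappa/\kappa_0)^2\rfloor\big\}\ge1,\qquad N=\Big\lfloor\frac\kappa{\kappa_0\sqrt{K'}}\Big\rfloor\ge1.
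\]
Take the lifted game with $K'$ types and $N$ levels, with $\tau$ from Lemma~\ref{lem:gap} and $d$ from Lemma~\ref{lem:info}. Put $s=D/D_0$. Multiply the action sets by $s$, and replace each cost $\theta(w,x)$ by $(L/L_0)s^2\theta(w/s,x/s)$. The new game satisfies Assumption~\ref{ass} with $(L,D)$, and all gaps are multiplied by $(L/L_0)s^2$.

For a universal $c_0>0$ we have
\[
\tfrac12NK'\lfloor K'^{1/4}\rfloor\ge\frac{\kappa K'^{3/4}}{8\kappa_0}\ge c_0\,\kappa\min\{K,\kappa^2\}^{3/4},
\]
so Lemma~\ref{lem:info} applies to the algorithm. By averaging, there is a fixed choice of the $u_p$ for which $\gamma_N(w/s)=0$ with probability at least $1/2$. On this event, Lemma~\ref{lem:gap} shows that every $\sigma\in\Sigma$ satisfies
\[
\gap(w,\sigma)\ge\frac L{L_0}\cdot\frac{D^2}{32N}\cdot\frac1{8\sqrt{K'}}\ge\frac{4LD^2}\kappa=4\epsilon D.
\]
In particular, the expected residual of the algorithm's output is at least $2\epsilon$.\hfill$\square$

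\end{document}
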